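\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newenvironment{pf}[1][Proof]{\par\emph{\textbf{#1:}}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{How Long Must a Deadbeat Horizon Be?\\ Worst-Case Constraint Tightening in Deadbeat Robust MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deadbeat Robust Model Predictive Control (DRMPC) removes each disturbance from its predictions within $M$ steps. For a controllable system with $n$ states, every $M\geq n$ is possible. This paper determines how much additional constraint tightening a given $M$ can cause, compared to an unlimited deadbeat horizon. The constraint and disturbance sets are symmetric polytopes, and the number of inputs is arbitrary. The excess is measured relative to the tightening for an unlimited horizon plus the constraint usage that the actuators need to produce the disturbance. For input disturbances, its worst case is $\sqrt{n}\exp(\Theta(n^2/M))$, up to constant factors, as long as $M$ is at most a fixed power of $n$. So a horizon of order $n$ can be exponentially expensive, whereas a horizon of order $n^2$ is as good in the worst case, up to a constant, as any polynomial one. A bounded excess requires an exponential horizon, and from there on the worst case is $1+M^{-\Theta(1/n)}$. The upper bounds extend to general additive disturbances if the horizon is counted in blocks of $L$ steps, where $L$ is the time given to the actuators for producing the disturbance. No decay rate or condition number enters.
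\end{abstract}

\section{Introduction}

Robust Model Predictive Control (RMPC) reserves a part of each constraint for the reaction to future disturbances. In Deadbeat RMPC (DRMPC), proposed by Schildbach \cite{Sch23}, this reaction consists of one input sequence per vertex of the disturbance set, which steers that vertex to the origin in $M$ steps. In return, no robust invariant set has to be computed.

The deadbeat horizon $M$ is the central design parameter of the method. By controllability, it may be as small as the number of states $n$, and horizons of this order are suggested in \cite{Sch23}. However, fast sequences are large, and they may use up the constraints entirely. This raises the question of how $M$ must grow with $n$ for DRMPC to come close to what it could achieve with an unlimited horizon.

\subsection*{Literature Review}

DRMPC has been extended to parameter-varying systems \cite{SchAbb25} and to large-scale systems \cite{Sch25}. The numerical study in \cite{Sch25} uses the shortest possible deadbeat horizon. Close relatives are optimized robust control invariance \cite{Rak07}, which uses linear finite responses, and parameterized tubes \cite{Rak12}, which superimpose vertex sequences.

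Minimizing the tightening is an $\ell_1$ optimal control problem. The convergence of finite impulse response approximations for a fixed plant is classical \cite{Dah95}. Quantitative truncation bounds, such as those for quadratic costs in \cite{Dean20,Zhou26}, are stated in terms of the decay constants of a closed-loop response. These constants are not bounded over the plants of a given order.

Bounds that depend only on $n$ and $M$ are known for scalar polynomials with $n$ prescribed zeros. The factor $\exp(\Theta(n^2/M))$ goes back to Hal\'asz \cite{Hal83}; see also \cite{LSV79,BEK99,TV07}. It underlies endpoint inequalities for exponential sums \cite{Kos08,Erd16}, and the same threshold $n^2$ appears for one-sided reproducing filters \cite{Ost24}. For the $\ell_1$ norm and an unrestricted degree, the factor $\sqrt n$ is due to Sch\"affer \cite{Scha70}; see \cite{Nik06} for a proof by dilation. Its sharpness was derived from power sum estimates in \cite{GMP94,Que93}. In control terms, these results concern a single input and a single constrained signal with $n$ given modes. They do not cover DRMPC, where many constraints compete and the optimal vertex sequences need not come from any state feedback.

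\subsection*{Contributions}

This paper bounds the worst-case price of the deadbeat horizon from both sides, for all $M\geq n\geq2$ and symmetric polytopic sets (see Section \ref{Sec:Price}). For polynomial and for exponential horizons, the bounds match up to constants, including those in the exponents. In between, they differ by a factor $O(\sqrt{\log n})$.

The main new step is a linear operation that shortens all vertex sequences at once (see Section \ref{Sec:Upper}). It is built from an auxiliary Linear Quadratic Regulator (LQR), whose weight comes from the multipliers of the constraints. Its loss does not depend on the numbers of inputs, constraints, or vertices. The lower bounds combine two classical families of polynomials in one plant (see Section \ref{Sec:Lower}). They hold already for stable systems with a single input.

\section{Background and Terminology}

\subsection{Notation}

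A sequence of vectors or matrices $(v_t)$ is identified with the series $v(\zeta)=\sum_t v_t\zeta^t$, so products of series are convolutions. The series $v(R\,\cdot)$ has the coefficients $R^tv_t$. With $|\cdot|$ denoting the Euclidean or Frobenius norm,
\[
 \|v\|_1\triangleq\sum_t|v_t|\;,\qquad \|v\|_2^2\triangleq\sum_t|v_t|^2\;.
\]
Moreover, $\|v\|_\infty$ is the maximal spectral norm of $v(\zeta)$ on the unit circle, and $v^*$ is the pointwise conjugate transpose there. All logarithms are natural.

\subsection{Control System}

Consider the system
\begin{equation}\label{Equ:System}
 x_{k+1}=Ax_k+Bu_k+d_k\;,\qquad x_k\in\BX\subset\BR^n,\quad u_k\in\BU\subset\BR^m,\quad d_k\in\BD\subset\BR^n.
\end{equation}

\begin{assumption}[problem data]\label{Ass:Data}
(a) The pair $(A,B)$ is controllable. (b) The sets $\BX$, $\BU$, $\BD$ are bounded polytopes that are symmetric about the origin. The sets $\BX$ and $\BU$ have a non-empty interior.
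\end{assumption}

Hence $\BX\times\BU=\{y: |c\tp y|\leq1\ \forall\,c\in\CC\}$ for a finite set $\CC$ that spans $\BR^{n+m}$. The vertices of $\BD$ are $d^{(1)},\dots,d^{(p)}$.

\subsection{Deadbeat and Build-up Sequences}

For a family $Y$ of $p$ sequences $y^{(i)}_j\in\BR^{n+m}$, the \textbf{load} on a constraint $c$ is
\[
 J_c(Y)\triangleq\sum_j\max_i\bigl|c\tp y_j^{(i)}\bigr|\;.
\]

\begin{definition}[deadbeat and build-up families]
Let $y_j^{(i)}=(z_j^{(i)},w_j^{(i)})$, where $z_{j+1}^{(i)}=Az_j^{(i)}+Bw_j^{(i)}$.
(a) A \textbf{deadbeat family} of horizon $M\geq n$ has the indices $j=0,\dots,M-1$, with $z_0^{(i)}=d^{(i)}$ and $z_M^{(i)}=0$. The minimum of $\max_{c\in\CC}J_c$ over these families is denoted $\gamma_M$. It is non-increasing in $M$, with limit $\gamma_\infty$.
(b) A \textbf{build-up family} of length $L\geq1$ has the indices $j=-L,\dots,-1$, with $z_{-L}^{(i)}=0$ and $z_0^{(i)}=d^{(i)}$. The minimum of $\max_{c\in\CC}J_c$ over these families is denoted $\beta_L$.
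\end{definition}

Both minima are linear programs, with a size that is linear in the horizon. The value $\beta_L$ is finite for all $L\geq n$. For \textbf{input disturbances}, that is, $\BD\subseteq\beta B\BU$ for some $\beta>0$, it holds that $\beta_1\leq\beta$.

The DRMPC problem \cite{Sch23} with prediction horizon $N>M$ selects a nominal trajectory with $x_{N|0}=0$ such that
\begin{equation}\label{Equ:DRMPC}
 (x_{k|0},u_{k|0})+\sum_{j=0}^{\min\{k,M\}-1}y_j^{(i_j)}\in\BX\times\BU\qquad\forall\;i_0,i_1,\ldots\in\{1,\dots,p\}
\end{equation}
for $k=0,\dots,N$. The state part at $k=0$ and the input part at $k=N$ are omitted. The deadbeat family is a decision variable in Online DRMPC, and it is fixed in Offline DRMPC.

\begin{lemma}[meaning of $\gamma_M$]
(a) Online DRMPC for the disturbance set $\rho\BD$, $\rho>0$, is feasible for some initial state if and only if $\rho\gamma_M\leq1$.
(b) If $\gamma_M<1$, the feasible set of Offline DRMPC with a minimizing family contains $1-\gamma_M$ times that of nominal MPC with the same horizon and terminal point.
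\end{lemma}

\begin{pf}
For a minimizing family, the sum in \eqref{Equ:DRMPC} lies in $\gamma_M(\BX\times\BU)$. This gives (b) and, by scaling, sufficiency in (a). Conversely, negating a feasible solution and exchanging each vertex with its negative gives another one. The average of the two has a zero nominal trajectory, and opposite vertices have opposite sequences. For this solution, \eqref{Equ:DRMPC} at $k=M$ states that $J_c\leq1$ for all $c\in\CC$.
\end{pf}

\begin{remark}[comparison with tubes]\label{Rem:Tube}
Let $A+BK$ be Schur stable. The loads of the infinite sequences $z_j^{(i)}=(A+BK)^jd^{(i)}$, $w_j^{(i)}=Kz_j^{(i)}$ are the tightenings of Tube-based RMPC with the minimal invariant set \cite{May05}. Replacing a late tail by $n$ deadbeat steps changes these loads arbitrarily little. So $\gamma_\infty$ is at most the largest of these tightenings, for every stabilizing gain $K$.
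\end{remark}

\subsection{Known Results on Polynomials}

\begin{lemma}[classical facts]\label{The:Known}
(a) For every $k\geq1$, there is a polynomial $h_k$ of degree at most $k$ with $h_k(0)=1$, $h_k(1)=0$, and $|h_k|\leq4^{1/(k+1)}$ on the closed unit disk.\\
(b) For every prime power $q$ and integer $l\geq2$, there are $\xi_1,\dots,\xi_q$ on the unit circle with $|\sum_j\xi_j^t|\leq(l-1)\sqrt q$ for $1\leq t\leq q^l-2$.\\
(c) The monic orthogonal polynomial of degree $j<M$ for the counting measure on $M$ consecutive integers has the squared norm $a_j\prod_{i=-j}^{j}(M+i)$, where $a_j>0$ does not depend on $M$.
\end{lemma}

\begin{pf}
Part (a) is shown in \cite{LSV79} with the bound $\sec^{k+1}(\pi/(2k+2))$. This is at most $4^{1/(k+1)}$, because equality holds for $k=1$ and $x^{-2}\log\sec x$ is increasing. Part (b) is \cite[Lemma 1]{And07}, and part (c) is found in \cite[Section 2.8]{Sze75}.
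\end{pf}

\section{The Price of a Deadbeat Horizon}\label{Sec:Price}

\subsection{Main Result}

The ratio $\gamma_M/\gamma_\infty$ has no bound in terms of $n$ and $M$, for two reasons. A stable plant may need no input at all, and fast sampling makes any fixed number of steps too short (see Section \ref{Sec:Examples}). The build-up family supplies the missing scales of size and time.

\begin{definition}[price]
For $M\geq n$, the \textbf{price} $\kappa(n,M)$ is the smallest constant such that
\begin{equation}\label{Equ:Price}
 \gamma_{LM}\leq\gamma_\infty+\kappa(n,M)\,\bigl(\gamma_\infty+\beta_L\bigr)
\end{equation}
holds for all systems \eqref{Equ:System} with $n$ states and any number of inputs that satisfy Assumption \ref{Ass:Data}, and for all $L$ with $\beta_L<\infty$.
\end{definition}

\begin{theorem}[price of the deadbeat horizon]\label{The:Main}
There is an absolute constant $C$ such that the following holds for all $M\geq n\geq2$.\\
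(a) If $M\leq n^a$ for a positive integer $a$, then
\[
 \frac{\sqrt n}{18a}\exp\Bigl(\frac{n^2}{26M}\Bigr)\;\leq\;\kappa(n,M)\;\leq\;5\sqrt n\,\exp\Bigl(\frac{4n^2}{M}\Bigr)\;.
\]
(b) If $M\geq n^2$, then
\[
 \max\Bigl\{1,\sqrt{\frac{n}{6\log(3M)}}\Bigr\}\;\leq\;\kappa(n,M)\;\leq\;C\sqrt{1+\frac{n\log n}{\log M}}\;.
\]
(c) If $M\geq C^n$, then
\[
 1+M^{-7/n}\;\leq\;\kappa(n,M)\;\leq\;1+M^{-1/(20n)}\;.
\]
The lower bounds remain valid if only $L=1$ and Schur stable single-input systems with $\BD=B\BU$ are admitted.
\end{theorem}

Thus the price is polynomial in $n$ if and only if $M=\Omega(n^2/\log n)$. It is $O(\sqrt n)$ if and only if $M=\Omega(n^2)$, and it is bounded if and only if $\log M=\Omega(n)$. Its limit for $M\to\infty$ is $1$, although $\gamma_M\to\gamma_\infty$ for each individual plant. The proof takes up the remainder of this section and Sections \ref{Sec:Upper} and \ref{Sec:Lower}.

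\subsection{Reduction to a Shortening Problem}

In the sequel, a \textbf{loop} of $(A,B)$ is a finitely supported sequence $y_t=(x_t,u_t)$, $t\geq0$, with $x_0=0$ and $x_{t+1}=Ax_t+Bu_t$. As a series, a loop is a polynomial. Sums of loops and their products with scalar polynomials are again loops.

\begin{definition}[admissible constant]\label{Def:Admissible}
A number $\bar\kappa\geq0$ is \textbf{admissible} for $(n,M)$ if it has the following property. Let $(A,B)$ be any controllable pair with $n$ states. Let $c$ be a random vector with finitely many values and $W\triangleq\BE\,cc\tp\succ0$. Let $Y$ be a finite family of loops with $J_c(Y)\leq1$ for all values of $c$. Then there is a family $\tilde Y$ of loops of degree at most $M$ with $\tilde y_0^{(i)}=y_0^{(i)}$ for all $i$ and $\BE\,J_c(\tilde Y)\leq1+\bar\kappa$.
\end{definition}

\begin{lemma}[reduction]\label{The:Reduction}
If $\bar\kappa$ is admissible for $(n,M)$, then $\kappa(n,M)\leq\bar\kappa$.
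\end{lemma}

\begin{pf}
For a probability vector $\pi$ on $\CC$, put $J_\pi=\sum_c\pi_cJ_c$. By the minimax theorem, $\gamma_{LM}$ is the supremum over $\pi$ of the minimum of $J_\pi$ over the deadbeat families of horizon $LM$. This minimum is concave and non-negative in $\pi$, so it suffices to consider $\pi$ with positive entries.

Concatenate a minimizing build-up family of length $L$ with a minimizing deadbeat family of some horizon $M'$. Let $J^-\leq\beta_L$ and $J^+\leq\gamma_{M'}$ be their values of $J_\pi$. Group the time steps into blocks of length $L$, where block $0$ is the build-up. This gives a family $Y$ of loops of the pair
\[
 \bigl(A^L,\ [A^{L-1}B\ \cdots\ AB\ \ B]\bigr)\;,
\]
which is controllable and has $n$ states. The value of $c\tp y$ at position $l\in\{0,\dots,L-1\}$ of a block is a linear functional $c_l$ of the block's initial state and inputs. These functionals together determine that state and those inputs, so they span the dual space.

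For $\delta>0$, put $\omega_{c,l}=J_{c_l}(Y)+\delta$ and
\[
 \Omega=\sum_{c,l}\pi_c\,\omega_{c,l}=J^-+J^++L\delta\;.
\]
Consider the random vector that equals $c_l/\omega_{c,l}$ with probability $\pi_c\omega_{c,l}/\Omega$. It meets the conditions of Definition \ref{Def:Admissible}, and the expected load of any family equals $J_\pi/\Omega$. Hence $J_\pi(\tilde Y)\leq(1+\bar\kappa)\Omega$.

Block $0$ of $\tilde Y$ is unchanged. So its blocks $1,\dots,M$ form a deadbeat family of horizon $LM$, for which $J_\pi$ is at most
\[
 (1+\bar\kappa)\Omega-J^-\leq\gamma_{M'}+\bar\kappa(\gamma_{M'}+\beta_L)+(1+\bar\kappa)L\delta\;.
\]
Let $\delta\to0$ and $M'\to\infty$.
\end{pf}

The grouped system has $Lm$ inputs. It is therefore essential that the estimates below do not depend on the number of inputs.

\section{Upper Bounds}\label{Sec:Upper}

Throughout this section, $(A,B)$, $c$, $W$, and $Y$ are as in Definition \ref{Def:Admissible}.

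\subsection{An Auxiliary Regulator}

Consider the LQR with the stage cost $y\tp Wy$, where $y=(x,u)$. Since $W\succ0$, there are $P\succeq0$, $H\succ0$, and a gain $K$ such that $F=A+BK$ is Schur stable and
\begin{equation}\label{Equ:Square}
 y^*Wy+(Ax+Bu)^*P(Ax+Bu)-x^*Px=(u-Kx)^*H(u-Kx)
\end{equation}
for all complex $x$ and $u$ \cite{AM90}. Define
\[
 \Phi(\zeta)=\begin{bmatrix}I\\K\end{bmatrix}\zeta(I-\zeta F)^{-1}B+\begin{bmatrix}0\\I\end{bmatrix}.
\]
Every loop satisfies $y=\Phi e$ with the polynomial $e=u-Kx$. A vector $(x,u)=\Phi(\zeta)v$ satisfies $x=\zeta(Ax+Bu)$ and $u-Kx=v$. So \eqref{Equ:Square} gives $\Phi^*W\Phi=H$ on the unit circle.

For $R>1$, let $F_R$, $H_R$, $\Phi_R$ be the same objects for the pair $(RA,RB)$ and the same weight $W$. Note that $y$ is a loop of $(A,B)$ if and only if $y(R\,\cdot)$ is a loop of $(RA,RB)$.

\begin{lemma}[cost of a decay rate]\label{The:Det}
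It holds that $H_R\succeq H$ and $\det H_R\leq R^{2n}\det H$.
\end{lemma}

\begin{pf}
The series $\Phi_R(\zeta/R)v$ is a decaying trajectory of $(A,B)$ with $x_0=0$ and $u_0=v$. Its cost is at most $v\tp H_Rv$. By summing \eqref{Equ:Square}, its cost is at least $v\tp Hv$. This proves the first claim.

For $|\zeta|=1$, put $Q(\zeta)=[\,I-\zeta A\ \ -\zeta B\,]$ and $S=\bigl[\,\bigl[\begin{smallmatrix}I\\K\end{smallmatrix}\bigr]\ \ \Phi(\zeta)\,\bigr]$. Then $\det S=1$ and $QS=[\,I-\zeta F\ \ 0\,]$. The matrix $\Gamma=S^*WS$ has the determinant $\det W$ and the lower right block $H$. So the upper left block of $\Gamma^{-1}$ has the determinant $\det H/\det W$. Since $QW^{-1}Q^*=(QS)\Gamma^{-1}(QS)^*$,
\[
 \det(QW^{-1}Q^*)=|\det(I-\zeta F)|^2\,\det H/\det W\;.
\]
The mean of $\log|\det(I-\zeta F)|$ over the unit circle is zero, because $F$ is Schur stable. Let $\varphi(\varrho)$ be the mean of
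\[
 \log\det\bigl([\,sI-A\ \ -B\,]\,W^{-1}[\,sI-A\ \ -B\,]^*\bigr)
\]
over $|s|=\varrho$. Then $\log\det H=\log\det W+\varphi(1)$. For the scaled pair, $Q(\zeta)$ becomes $Q(R\zeta)$, so $\log\det H_R=\log\det W+2n\log R+\varphi(1/R)$. By the Cauchy--Binet formula, the integrand is the logarithm of a sum of squared moduli of polynomials in $s$. It is thus subharmonic, and $\varphi(1/R)\leq\varphi(1)$.
\end{pf}

Two normalizations are made from now on. First, the input coordinates are chosen such that $H=I$. Second, all loops, $\Phi$, and $\Phi_R$ are multiplied from the left by $W^{1/2}$, and $c$ by $W^{-1/2}$. The loads are unchanged, and on the unit circle
\begin{equation}\label{Equ:Normal}
 \BE\,cc\tp=I\;,\qquad\Phi^*\Phi=I\;,\qquad\Phi_R^*\Phi_R=H_R\;,\qquad e=\Phi^*y\ \text{ for every loop }y\;.
\end{equation}
Let $\Pi$ be the orthogonal projector onto $(\ker B)^\perp$. Its rank is at most $n$. A \textbf{deadbeat response} is a real matrix polynomial $\Theta$ whose columns are loops, with $\Theta(0)=\Phi(0)$.

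\subsection{Shortening All Sequences at Once}

The first lemma turns a quadratic estimate into a bound on the load, for any number of vertices. It is an averaging argument of the kind used for the Kadec--Snobar theorem \cite{Woj91}.

\begin{lemma}[averaging]\label{The:Average}
Let $\mathcal S$ be a linear map between sequences and $\Psi$ a continuous matrix function on the unit circle. Suppose that $\|\mathcal Sy\|_1\leq\|\Psi y\|_2$ for all vector polynomials $y$, whether they are loops or not. Then $\BE\,J_c(\mathcal SY)\leq\|\Psi\|_2$.
\end{lemma}

\begin{pf}
Let $\hat c$ be an independent copy of $c$. By \eqref{Equ:Normal}, $y^{(i)}=\BE_{\hat c}\sum_s(\hat c\tp y_s^{(i)})\,\hat c\,\zeta^s$. Therefore
\[
 J_c(\mathcal SY)\leq\BE_{\hat c}\sum_s\max_i\bigl|\hat c\tp y_s^{(i)}\bigr|\;\sum_t\bigl|c\tp\bigl(\mathcal S(\hat c\,\zeta^s)\bigr)_t\bigr|\;.
\]
Since $\BE|c\tp v|\leq|v|$, the expectation of the last sum over $c$ is at most $\|\mathcal S(\hat c\,\zeta^s)\|_1\leq\|\Psi\hat c\|_2$. This bound does not depend on $s$. Using $J_{\hat c}(Y)\leq1$ and Jensen's inequality,
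\[
 \BE\,J_c(\mathcal SY)\leq\BE\|\Psi\hat c\|_2\leq\bigl(\BE\|\Psi\hat c\|_2^2\bigr)^{1/2}=\|\Psi\|_2\;.
\]
\end{pf}

\begin{lemma}[cut-off]\label{The:Cutoff}
Let $\Theta$ be a deadbeat response and $r$ a real scalar polynomial with $r(0)=1$. Let $R>1$, $\alpha=(1-R^{-2})^{-1/2}$, and let $T\geq0$ be an integer. There is a family $\tilde Y$ of loops of degree at most $T+\deg\Theta$, with the same coefficients at $t=0$ as $Y$, such that
\begin{equation}\label{Equ:Cutoff}
 \BE\,J_c(\tilde Y)\leq\|r\|_1+\alpha\bigl\|(\Theta(R\,\cdot)-r\Phi)\Pi\bigr\|_2+\alpha\sqrt n\,R^{-T}\bigl(\|\Theta(R\,\cdot)\|_\infty+\|r\|_1\bigr)\;.
\end{equation}
\end{lemma}

\begin{pf}
For a sequence $v$, let $\langle v\rangle$ have the coefficients $R^{-t}v_t$ for $0\leq t\leq T$, and zero otherwise. For each loop $y=\Phi e$ of the family, define
\[
 \tilde y=\Theta\,\langle\Pi e\rangle+\bigl\langle r\Phi(I-\Pi)e\bigr\rangle\;.
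\]
The first term is a loop. The second has zero states and inputs in $\ker B$, so it is a loop as well. The degree is as claimed, and $\tilde y_0=\Phi(0)e_0=y_0$.

For an arbitrary vector polynomial $y$, let $f=\Pi\Phi^*y$, which is a two-sided sequence. Let $f^+$ be its part with $t>T$, and put $\Delta=\Theta(R\,\cdot)-r\Phi$. Define two linear maps by
\begin{align*}
 (\mathcal S_1y)_t&=R^{-t}(\Delta f)_t&&\text{for }t\geq0\;,\\
 (\mathcal S_2y)_t&=R^{-t}\bigl(r\Phi f-\Theta(R\,\cdot)f^+\bigr)_t&&\text{for }t>T\;,
\end{align*}
with all other coefficients zero. If $y$ is a loop, then $f=\Pi e$ vanishes for $t<0$, and $\Theta\langle f\rangle$ has the coefficients $R^{-t}(\Theta(R\,\cdot)(f-f^+))_t$. Consequently,
\[
 \tilde y-\langle ry\rangle=\Theta\langle f\rangle-\langle r\Phi f\rangle=\mathcal S_1y+\mathcal S_2y\;.
\]
The family $\langle rY\rangle$ has loads of at most $\|r\|_1$. For every vector polynomial $y$, the Cauchy--Schwarz inequality gives
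\[
 \|\mathcal S_1y\|_1\leq\alpha\|\Delta\Pi\Phi^*y\|_2\;,\qquad
 \|\mathcal S_2y\|_1\leq\alpha R^{-T}\bigl(\|r\|_1+\|\Theta(R\,\cdot)\|_\infty\bigr)\|\Pi\Phi^*y\|_2\;.
\]
Now apply Lemma \ref{The:Average} to both maps, using $\|\Delta\Pi\Phi^*\|_2=\|\Delta\Pi\|_2$ and $\|\Pi\Phi^*\|_2\leq\sqrt n$.
\end{pf}

\subsection{Short Horizons}

The next lemma cancels each closed-loop pole in one input direction only, in the manner of a Blaschke--Potapov product. This keeps the total error independent of $m$.

\begin{lemma}[deadbeat response near the LQR]\label{The:Response}
Let $R>1$, let $k\geq1$ be an integer, and put $\Lambda=R^n4^{n/(k+1)}$. There is a deadbeat response $\Theta$ of degree at most $nk$ with
\[
 \|\Theta(R\,\cdot)\|_\infty\leq\Lambda\;,\qquad\|\Theta(R\,\cdot)-\Phi\|_2\leq\sqrt2\,\Lambda\;.
\]
\end{lemma}

\begin{pf}
First, $\Theta$ is constructed. Choose a complex basis in which $F_R$ is lower triangular, with diagonal $\lambda_1,\dots,\lambda_n$. In this basis, let
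\[
 X(\zeta)=\zeta(I-\zeta F_R)^{-1}RBH_R^{-1/2}\;.
\]
Start with $E_0=I$, and suppose that $E_{j-1}$ and the first $j-1$ rows of $XE_{j-1}$ are polynomials. By triangularity, row $j$ equals $g(\zeta)/(1-\lambda_j\zeta)$ for a polynomial row $g$. If $\lambda_j=0$, set $E_j=E_{j-1}$. Otherwise, choose an orthogonal projector $P_j$ of rank at most one with $g(1/\lambda_j)(I-P_j)=0$, and set
\[
 E_j(\zeta)=E_{j-1}(\zeta)\bigl(I-P_j+h_k(\lambda_j\zeta)P_j\bigr)\;,
\]
with $h_k$ from Lemma \ref{The:Known}(a). In both cases, the first $j$ rows of $XE_j$ are polynomials. Define $\Theta$ by
\[
 \Theta(R\zeta)=\Phi_R(\zeta)H_R^{-1/2}E_n(\zeta)H_R^{1/2}\;.
\]
Its columns are complex loops of $(A,B)$, and $\Theta(0)=\Phi(0)$ because $E_n(0)=I$.

If $n'$ of the $\lambda_j$ are non-zero, then $\deg E_n\leq n'k$. From time $n'k+1$ on, the state $XE_n$ evolves freely under $F_R$. Since it eventually vanishes, it does so within $n-n'$ steps. Hence $\deg\Theta\leq n'k+n-n'\leq nk$.

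Second, the size of $\Theta$ is bounded. For an $m\times m$ matrix $Z$ with singular values $\sigma_i$, let $\mu(Z)=\prod_i\max\{1,\sigma_i\}$. This is the largest spectral norm of an exterior power of $Z$, so $\mu$ is submultiplicative. It bounds the spectral norm of $Z$, and $|Z|^2\leq m-1+\mu(Z)^2$. On the unit circle, each factor of $E_n$ has $\mu\leq4^{1/(k+1)}$. By Lemma \ref{The:Det}, $\mu(H_R^{1/2})=(\det H_R)^{1/2}\leq R^n$. Since $\Phi_RH_R^{-1/2}$ is an isometry on the unit circle,
\begin{equation}\label{Equ:Size}
 \|\Theta(R\,\cdot)\|_\infty\leq\Lambda\;,\qquad\|\Theta(R\,\cdot)\|_2^2\leq m+\Lambda^2\;.
\end{equation}
Replacing the coefficients of $\Theta$ by their real parts preserves all of these properties.

Third, the term $m$ is removed. It holds that $\Theta=\Phi E$ for a polynomial $E$ with $E(0)=I$. So \eqref{Equ:Normal} gives $\sum_t\operatorname{tr}(\Phi_t\tp\Theta_t)=m=\|\Phi\|_2^2$. With $\eta=\sum_t(1-R^{-2t})|\Phi_t|^2$, it follows from \eqref{Equ:Size} that
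\[
 \sum_t|R^t\Theta_t-R^{-t}\Phi_t|^2\leq(m+\Lambda^2)-2m+(m-\eta)=\Lambda^2-\eta\;.
\]
Moreover, $\sum_t(1-R^{-t})^2|\Phi_t|^2\leq\eta$. Therefore $\|\Theta(R\,\cdot)-\Phi\|_2\leq\sqrt{\Lambda^2-\eta}+\sqrt\eta\leq\sqrt2\,\Lambda$.
\end{pf}

\begin{pf}[Proof of the upper bound in Theorem \ref{The:Main}(a)]
Choose
\[
 k=\bigl\lceil\lfloor M/n\rfloor/2\bigr\rceil\;,\qquad T=M-nk\;,\qquad R=\exp\bigl(1/(2n)\bigr)\;,\qquad r=1\;.
\]
Then $k+1\geq M/(2n)$, $T\geq(M-n)/2$, $\alpha^2\leq n+1$, and $\Lambda\leq\exp(1/2)\,16^{n^2/M}$. By Lemmas \ref{The:Cutoff} and \ref{The:Response}, the number
\[
 \bar\kappa=\sqrt{n+1}\;\Lambda\,\bigl(\sqrt2+2\sqrt n\,R^{-T}\bigr)
\]
is admissible. Since $M/(4n)+n^2/M\geq\sqrt n$,
\[
 \sqrt n\,R^{-T}\leq\sqrt n\exp\Bigl(\frac14-\sqrt n+\frac{n^2}{M}\Bigr)\leq\exp\Bigl(\frac{n^2}{M}-\frac34\Bigr)\;.
\]
Thus $\bar\kappa\leq3.9\sqrt{n+1}\exp\bigl((1+\log16)n^2/M\bigr)\leq5\sqrt n\exp(4n^2/M)$, and Lemma \ref{The:Reduction} applies.
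\end{pf}

\subsection{Long Horizons}

For long horizons, all poles are cancelled by one scalar polynomial. Its construction combines the product of Hal\'asz with the dilation in \cite{Nik06} and the passage to powers of an exponential sum, as used in Tur\'an's theory \cite{Mon94}.

\begin{lemma}[scalar multiplier]\label{The:Scalar}
Let $b\geq1$ be an integer and $\nu=\binom{n+b-1}{b}$. There is a real polynomial $r$ with $r(0)=1$ and $\|r-1\|_1\leq(7\sqrt\nu)^{1/b}$ such that $r\Phi$ is a polynomial of degree at most $\nu^2$.
\end{lemma}

\begin{pf}
Write $h_\nu(\zeta)=(1-\zeta)g(\zeta)$, put $R=\exp(1/(2\nu))$, and let $h(\zeta)=(1-\zeta)g(\zeta/R^2)$. For $|\zeta|=R$ it holds that $|1-\zeta|=R|1-\zeta/R^2|$. So $|h|\leq R\,4^{1/(\nu+1)}$ on the disk of radius $R$. For any non-zero $\tau_1,\dots,\tau_\nu$ in the unit disk, the polynomial $v(\zeta)=\prod_jh(\tau_j\zeta)$ has degree at most $\nu^2$, with $v(0)=1$ and $v(1/\tau_j)=0$. By the Cauchy--Schwarz inequality,
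\[
 \|v-1\|_1\leq(R^2-1)^{-1/2}\,\|v(R\,\cdot)\|_2\leq\sqrt\nu\cdot4\exp(1/2)\leq7\sqrt\nu\;.
\]

Now let $\lambda_1,\dots,\lambda_n$ be distinct non-zero points of the unit disk, and let $f(t)=\sum_ja_j\lambda_j^{-t}$. Then $f(t)^b$ is a linear combination of $\nu$ sequences $\tau_j^{-t}$, where each $\tau_j$ is a product of $b$ of the points. Hence $\sum_tv_tf(t)^b=0$, which implies
\[
 |f(0)|\leq(7\sqrt\nu)^{1/b}\max_{1\leq t\leq\nu^2}|f(t)|\;.
\]
By the Hahn--Banach theorem, there are $r_1,\dots,r_{\nu^2}$ with $\sum_{t\geq1}|r_t|\leq(7\sqrt\nu)^{1/b}$ and $f(0)+\sum_{t\geq1}r_tf(t)=0$ for all such $f$. With $r_0=1$, the monic polynomial $s^{\nu^2}r(1/s)$ is thus divisible by $\prod_j(s-\lambda_j)$.

By compactness, this conclusion extends to repeated and zero points, and so to the eigenvalues of $F$. Since $F$ is real, real parts may be taken. Then $r$ is $\det(I-\zeta F)$ times a polynomial of degree at most $\nu^2-n$. Finally, $\det(I-\zeta F)\Phi(\zeta)$ is a polynomial of degree at most $n$.
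\end{pf}

\begin{pf}[Proof of the upper bounds in Theorem \ref{The:Main}(b,c)]
Take $b$, $\nu$, $r$ from Lemma \ref{The:Scalar}, and note that $\nu\geq\max\{n,b+1\}$. Apply Lemma \ref{The:Cutoff} with $\Theta=r\Phi$, $R=\exp(\nu^{-7})$, and $T=\nu^9$. Then $\alpha\sqrt n\leq\nu^4$ and $R^{\nu^2}-1\leq2\nu^{-5}$. Since $\deg\Theta\leq\nu^2$,
\[
 \|(\Theta(R\,\cdot)-\Theta)\Pi\|_2\leq2\nu^{-5}\sqrt n\,\|r\|_1\;,\qquad
 \|\Theta(R\,\cdot)\|_\infty\leq R^{\nu^2}\|\Theta\|_\infty\leq2\|r\|_1\;,
\]
where the second estimate uses the maximum principle for the reversed polynomial. So the last two terms in \eqref{Equ:Cutoff} add up to at most $(2/\nu+3\nu^4\exp(-\nu^2))\|r\|_1\leq4\|r\|_1/\nu$. With $\|r\|_1\leq2(7\sqrt\nu)^{1/b}$ and Lemma \ref{The:Reduction},
\begin{equation}\label{Equ:Long}
 \kappa(n,M)\leq(1+8/\nu)\,(7\sqrt\nu)^{1/b}\qquad\text{whenever }M\geq\nu^{10}\;.
\end{equation}

For $n^2\leq M<n^{10}$, part (b) follows from part (a). For $M\geq n^{10}$, choose $b=\lfloor\log M/(10\log n)\rfloor\geq\log M/(20\log n)$. Then $\nu\leq n^b$, so \eqref{Equ:Long} applies. Since $\nu^{1/b}\leq\mathrm e\,(1+n/b)$, this gives part (b).

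For part (c), put $\theta=M^{1/(10n)}$ and $b=n(\lfloor\theta/\mathrm e\rfloor-1)$. If $\theta\geq10$, then $b\geq n\theta/6$ and $\nu\leq(\mathrm e(1+b/n))^n\leq\theta^n$. So \eqref{Equ:Long} yields
\[
 \log\kappa(n,M)\leq\frac{10+(n/2)\log\theta}{b}\leq\frac{30+3\log\theta}{\theta}\;.
\]
Once $\theta$ exceeds an absolute constant, this implies $\kappa(n,M)\leq1+\theta^{-1/2}$.
\end{pf}

\section{Lower Bounds}\label{Sec:Lower}

\subsection{Plants with Prescribed Poles}

\begin{lemma}[from polynomials to plants]\label{The:Plant}
Let $\chi$ be a real monic polynomial of degree at most $n$, with all zeros in the closed unit disk. Then $\chi$ has a real multiple $r(s)=\sum_{t=0}^Mr_ts^{M-t}$ with $r_0=1$ and $\sum_{t\geq1}|r_t|\leq\kappa(n,M)$.
\end{lemma}

\begin{pf}
After multiplication by a power of $s$, $\chi$ has degree $n$. For $0<\theta<1$, let $(A,B)$ be a controllable single-input pair with the characteristic polynomial $\theta^n\chi(s/\theta)$. Take $\BU=[-1,1]$ and $\BD=B\BU$, so $\beta_1\leq1$. Since $A$ is Schur stable, Remark \ref{Rem:Tube} with $K=0$ gives $\gamma_\infty\leq1-\theta$ if $\BX$ is a sufficiently large box.

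Let $w_j$ be the inputs for the vertex $B$ in a minimizing family of horizon $M$. Put $r_0=1$ and $r_{j+1}=w_j$. The deadbeat condition reads $r(A)B=0$. By controllability, the characteristic polynomial divides $r$. By \eqref{Equ:Price},
\[
 \sum_{t\geq1}|r_t|\leq\gamma_M\leq1-\theta+(2-\theta)\,\kappa(n,M)\;.
\]
Let $\theta\to1$ along a sequence for which the coefficients of $r$ converge.
\end{pf}

\subsection{Two Obstructions}

Put $\hat r=\max_t|r_t|\geq1$. One group of zeros forces a large coefficient. A second group forces the sum of the coefficients' moduli to be much larger than the largest one. The two effects multiply.

\begin{lemma}[large and spread coefficients]\label{The:Obstruction}
Let $r(s)=\sum_{t=0}^Mr_ts^{M-t}$ be real, with $r_0=1$.\\
(a) If $(s-1)^{2k-1}$ divides $r$ for some $k\geq1$, then $\hat r\geq\frac12\exp\bigl(k^2/(M+\frac12)\bigr)$.\\
(b) Suppose that $r$ vanishes at points $\xi_1,\dots,\xi_q$ of the unit circle with $|\operatorname{Re}\sum_j\xi_j^t|\leq\delta q$ for $1\leq t\leq M$. Then $\sum_{t\geq1}|r_t|\geq\hat r/\delta$.
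\end{lemma}

\begin{pf}
(a) Let $G$ be the maximum of $g(0)^2/\sum_{t=1}^Mg(t)^2$ over the real polynomials $g\neq0$ of degree less than $k$. For all such $g$, it holds that $\sum_tr_tg(t)^2=0$. So $\hat r\geq\max\{1,G\}\geq(1+G)/2$. By the rank-one update formula, $1+G$ is the ratio of the Gram determinants of $1,t,\dots,t^{k-1}$ on $\{0,\dots,M\}$ and on $\{1,\dots,M\}$. Lemma \ref{The:Known}(c) and $\log\frac{1+x}{1-x}\geq2x$ for $0\leq x<1$ give
\[
 1+G=\prod_{j=0}^{k-1}\frac{M+1+j}{M-j}\geq\exp\Bigl(\sum_{j=0}^{k-1}\frac{2j+1}{M+1/2}\Bigr)=\exp\Bigl(\frac{k^2}{M+1/2}\Bigr)\;.
\]
(b) Choose $l$ with $|r_l|=\hat r$. The real part of the identity $\sum_tr_t\sum_j\xi_j^{l-t}=0$ yields $\hat r\leq\delta\sum_{t\neq l}|r_t|\leq\delta\sum_{t\geq1}|r_t|$.
\end{pf}

\begin{pf}[Proof of the lower bounds in Theorem \ref{The:Main}]
Lemmas \ref{The:Plant} and \ref{The:Obstruction}(b) with $\chi(s)=s-1$ give $\kappa(n,M)\geq1$. This settles part (a) for $n<16$, where the claimed bound is less than $1$.

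For $n\geq16$, let $k=\lfloor n/4\rfloor\geq n/5$, and let $q\geq4$ be the power of two with $n/8<q\leq n/4$. Then $q^3\geq2n$, so $q^{3a}-2\geq n^a\geq M$. Lemma \ref{The:Known}(b) provides points $\xi_j$ with $\delta=3a/\sqrt q\leq9a/\sqrt n$. The polynomial
\[
 \chi(s)=(s-1)^{2k-1}\prod_{j=1}^q(s-\xi_j)(s-\bar\xi_j)
\]
has degree at most $n$. Lemma \ref{The:Plant} and both parts of Lemma \ref{The:Obstruction} give part (a), since $k^2/(M+1/2)\geq n^2/(26M)$.

For parts (b) and (c), omit the factor $(s-1)^{2k-1}$ and take $q=\lfloor n/2\rfloor\geq n/3$. Following Erd\H{o}s and R\'enyi \cite{ER57}, draw the $\xi_j$ independently and uniformly. For each $t\geq1$, $\operatorname{Re}\sum_j\xi_j^t$ is distributed as $Z=\sum_j\cos(\pi\phi_j)$, with $\phi$ uniform on $[-1,1]^q$. Hence $\kappa(n,M)\geq1/\delta$ whenever the event $|Z|>\delta q$ has a probability of less than $1/M$.

By Hoeffding's inequality, this holds for $\delta^2=2\log(3M)/q$, which proves part (b).

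For part (c), note that $1-\cos(\pi\phi_j)\geq2\phi_j^2$. So $Z>(1-\varepsilon)q$ implies $|\phi|^2<\varepsilon q/2$. The unit ball of $\BR^q$ has a volume of at most $(2\pi\mathrm e/q)^{q/2}$. By the symmetry of $Z$, the probability of $|Z|>(1-\varepsilon)q$ is therefore at most $2(\pi\mathrm e\varepsilon/4)^{q/2}<2(3\varepsilon)^{q/2}$. Choosing $\varepsilon=(2M)^{-2/q}/3$ gives
\[
 \kappa(n,M)\geq1+\varepsilon\geq1+M^{-6/n}/24\geq1+M^{-7/n}\qquad\text{for }M\geq24^n\;.
\]
Only the plants of Lemma \ref{The:Plant} were used, which proves the last claim of the theorem.
\end{pf}

\section{Examples}\label{Sec:Examples}

\subsection{A Stable Plant}

Consider a controllable single-input plant with all poles at $\theta\in(0,1)$, and let $\BU=[-1,1]$ and $\BD=B\BU$. As the box $\BX$ grows, $\gamma_\infty$ tends to zero. For any fixed $M$, however, the input load stays above a positive constant, because $A^MB\neq0$. So the term $\beta_L$ cannot be dropped from \eqref{Equ:Price}.

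For $M=n$, the deadbeat sequence is unique, and its input load is $(1+\theta)^n-1$. With ten poles at $0.9$, DRMPC with $M=10$ is thus infeasible for input disturbances above $1/612$ of the actuator range, however wide the state constraints are.

\subsection{A Double Integrator}

Consider the dynamics from the example in \cite{Sch23},
\[
 A=\begin{bmatrix}1&t_{\mathrm S}\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}t_{\mathrm S}^2/2\\t_{\mathrm S}\end{bmatrix},
\]
with $t_{\mathrm S}=1/(L-1)$ for some $L\geq2$. Let $\BX=[-1,1]^2$ and $\BU=[-1,1]$, and let $\BD$ have the vertices $\pm[t_{\mathrm S},0]\tp$. The $L$ inputs $1,0,\dots,0,-1$ move the position by $t_{\mathrm S}$, from rest to rest. This gives $\beta_L\leq2$ and $\gamma_\infty\leq\gamma_L\leq2$.

A deadbeat sequence of horizon $M'$ for the vertex $[t_{\mathrm S},0]\tp$ satisfies $t_{\mathrm S}+t_{\mathrm S}^2\sum_j(M'-j-\frac12)w_j=0$. Hence $\gamma_{M'}\geq(L-1)/M'$. So the horizon in \eqref{Equ:Price} has to be proportional to $L$.

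\section{Conclusion}

For controllable systems with symmetric polytopic constraints and disturbances, the worst-case price of a deadbeat horizon has two thresholds. Measured in units of the build-up time, a horizon of order $n^2$ is necessary and sufficient for a price of order $\sqrt n$. An exponential horizon is necessary and sufficient for a bounded price. Neither threshold depends on the numbers of inputs, constraints, or vertices.

These are worst-case statements, and a particular plant may do well with a much shorter horizon. The benchmark is DRMPC with an unlimited horizon, which tolerates every disturbance level strictly below the limit of any fixed-gain tube. General nonlinear feedback is not covered. The best constants in the exponents, the factor $\sqrt{\log n}$ in Theorem \ref{The:Main}(b), and the case of asymmetric constraints are not determined here.

\end{document}
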